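\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmo}{\{\pm 1\}}
\newcommand{\eps}{\varepsilon}

\title{The Power of Asymmetry with Fewer Bits and Fewer Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neyshabur et al.\ found $2^r$ points, in $2^r$ dimensions, whose neighborhood relation has an asymmetric binary hash of $2r$ bits but no symmetric hash of fewer than $2^r/2$ bits. We obtain the same symmetric lower bound, up to a factor $1-o(1)$, with $1.26r$ asymmetric bits, and prove that this is impossible with $1.1r$. We also obtain an exponential gap for $2^r$ points in only $r$ dimensions, using $r+1$ asymmetric bits, and show that the largest ratio of the two code lengths in $\R^d$ is $2^{\Theta(d)}$.
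\end{abstract}

\section{Introduction}

A binary hash replaces each object by a short string of bits, and declares two objects similar when their strings are close in hamming distance. The length of the strings governs the cost of storing and comparing them. A symmetric hash applies one map to both objects being compared, while an asymmetric hash applies one map to the query and another to the database.

Neyshabur, Yadollahpour, Makarychev, Salakhutdinov and Srebro \cite{NYMSS} showed that the second map can save exponentially many bits, even for a similarity obtained by thresholding Euclidean distance. Their example has $2^r$ points and an asymmetric hash of $2r$ bits, and every symmetric hash for it has at least $2^r/2$ bits. Its similarity graph is complete bipartite. That graph was later used to separate symmetric from asymmetric locality sensitive hashing \cite{NMS}, and symmetric from asymmetric real embeddings \cite{BD}. We know of no improvement to the gap in code length.

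The example leaves two things unexplained. The first is how large the gap can be. With $k$ asymmetric bits one can distinguish $2^k$ objects, yet the example forces only about $2^{k/2}$ symmetric bits. The second is the role of the dimension. A balanced complete bipartite graph on $n$ points can be realized only in $\Omega(n)$ dimensions \cite{Maehara,BD}, so the symmetric lower bound is no larger than the dimension of the data, up to a constant. For points in $\R^d$, the ratio between the code lengths established in \cite{NYMSS} is only of order $d/\log d$.

This paper addresses both. We raise the gap from $2^{k/2}$ to $2^{0.793k}$, and prove that it is always $O(2^{0.906k})$ (Theorems \ref{thm:gap} and \ref{thm:limit}). We then show that the largest ratio in $\R^d$ is $2^{\Theta(d)}$ (Theorems \ref{thm:lowdim} and \ref{thm:dimlimit}). The exponential ratio is attained by slightly moving the vertices of a cube, with an asymmetric code just one bit longer than is needed to name the points.

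\section{Minimum Code Lengths and a Larger Gap}

Throughout, a \emph{similarity matrix} is a symmetric $S\in\pmo^{n\times n}$ with ones on the diagonal. The similarity matrix of points $x_1,\dots,x_n$ in Euclidean space has $S_{ij}=1$ exactly when $\norm{x_i-x_j}\le1$. Following \cite{NYMSS}, the minimal symmetric and asymmetric code lengths are
\begin{align*}
k_s(S)&=\min\{k\ge1:\ \exists\, u_i\in\pmo^k,\ \theta\in\R\quad \forall_{ij}\ S_{ij}(\inner{u_i,u_j}-\theta)>0\},\\
k_a(S)&=\min\{k\ge1:\ \exists\, u_i,v_i\in\pmo^k,\ \theta\in\R\quad \forall_{ij}\ S_{ij}(\inner{u_i,v_j}-\theta)>0\}.
\end{align*}
Both equal $1$ for the all-ones matrix, which we now exclude. All the inner products have the parity of $k$, so we may assume that $|\theta|\le k$ and that they all differ from $\theta$ by at least $1$. Equivalently, there is an integer \emph{radius} $0\le t\le k$ such that $S_{ij}=1$ exactly when the hamming distance $d_h(u_i,v_j)$ is at most $t$.

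Objects with identical rows in $S$ can share their codewords, so keeping only one of them changes neither length. Once this is done, the $u_i$ in any code are distinct, as are the $v_i$, and so $n\le2^{k_a(S)}$. We write $H$ for the binary entropy function and $[\,\cdot\,]$ for the indicator of a condition.

Our first construction replaces the complete bipartite graph by a much sparser graph, which is cheaper to encode asymmetrically. Two lemmas show that it remains expensive for symmetric codes. The first says that in any Euclidean realization, the average squared distance between the two sides barely exceeds the threshold. Its test function is modeled on the first linear programming bound for codes \cite{MRRW}, in the Fourier form of \cite{NS}.

\begin{lemma}\label{lem:rigid}
There is $c\in(0,1/3)$ such that the following holds for all large $s$, with $N=2^s$. Let $P_z,P'_z$, for $z\in\{0,1\}^s$, be points in Euclidean space. Suppose that $\norm{P_y-P_z}>1$ and $\norm{P'_y-P'_z}>1$ for $y\ne z$, and that $\norm{P_y-P'_z}\le1$ exactly when $d_h(y,z)\le0.25995s$. Then for independent uniform $y,z$,
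\[
\E\norm{P_y-P'_z}^2\le1+N^{-2/3-c}.
\]
\end{lemma}

\begin{proof}
We add strings modulo $2$ and write $|z|$ for the number of ones in $z$. For $J\subseteq\{1,\dots,s\}$ let $\chi_J(z)=(-1)^{\sum_{i\in J}z_i}$, and for a real function $G$ let $\hat G(J)=\sum_zG(z)\chi_J(z)$.

Expand $P_z=\sum_JA_J\chi_J(z)$ and $P'_z=\sum_JA'_J\chi_J(z)$. Put $\alpha_J=\norm{A_J}^2+\norm{A'_J}^2$ and $\beta_J=2\inner{A_J,A'_J}$, so that $|\beta_J|\le\alpha_J$. Define $\eps$ by
\[
1+\eps=\E\norm{P_y-P'_z}^2=\norm{A_\emptyset-A'_\emptyset}^2+\sum_{J\ne\emptyset}\alpha_J .
\]
We may assume $\eps>0$. By Parseval's identity,
\begin{align*}
D_0(z)&:=\tfrac12\E_y\big(\norm{P_y-P_{y+z}}^2+\norm{P'_y-P'_{y+z}}^2\big)=\sum_{J\ne\emptyset}\alpha_J(1-\chi_J(z)),\\
D_1(z)&:=\E_y\norm{P_y-P'_{y+z}}^2=1+\eps-\sum_{J\ne\emptyset}\beta_J\chi_J(z).
\end{align*}
We have $D_0(0)=0$ and $D_0(z)>1$ for $z\ne0$. Summing $D_0$ against any function $G\ge0$ therefore gives
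\begin{equation}\label{eq:within}
\sum_{J\ne\emptyset}\alpha_J\hat G(J)\le\eps\,\hat G(\emptyset)+G(0).
\end{equation}

\emph{A distribution with little mass at zero.}
Let $p=0.0614$, $\eta=2\sqrt{p(1-p)}$ and $x_0=0.4801$. Then $\eta>x_0$ and $H(p)<0.333$. Fix $p'\in(p,1/2)$ with $H(p')<1/3$. For $0<\xi<1$, let $B_\xi(z)=\prod_i\frac{1+\xi(-1)^{z_i}}2$. This is a probability distribution with $\hat B_\xi(J)=\xi^{|J|}$.

Let $(W\phi)(z)=2^{-s/2}\sum_y(-1)^{y\cdot z}\phi(y)$ be the unitary Walsh transform. The unit vector $\phi(y)=(p^{|y|}(1-p)^{s-|y|})^{1/2}$ satisfies $(W\phi)^2=B_\eta$. Let $\psi$ be $\phi$ restricted to $|y|\le p's$ and rescaled to unit length. By the Chernoff bound, $\norm{\psi-\phi}_2=e^{-\Omega(s)}$. The probability distribution $F=(W\psi)^2$ satisfies
\begin{equation}\label{eq:F}
\hat F(J)\ge0,\qquad |\hat F(J)-\eta^{|J|}|\le e^{-\Omega(s)},\qquad F(0)\le N^{H(p')-1}.
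\end{equation}
The first property holds because $\hat F(J)=\sum_y\psi(y)\psi(y+1_J)$. The second holds because $\norm{F-B_\eta}_1\le2\norm{\psi-\phi}_2$. The third follows from Cauchy--Schwarz, since the support of $\psi$ has at most $2^{H(p')s}$ elements.

\emph{The test function.}
Fix $\xi\in(x_0/\eta,1)$, let $x(z)=1-2|z|/s$, and define
\[
R=\tfrac1Z\,(x-x_0)\cdot(F*B_\xi),
\]
where $*$ is convolution and $Z$ is chosen so that $\sum_zR(z)=1$. By \eqref{eq:F}, $Z=\xi\eta-x_0+o(1)$, which is positive and bounded away from zero. The condition $x(z)\ge x_0$ is the same as $|z|\le0.25995s$. Hence $R(z)(D_1(z)-1)\le0$ for every $z$, and summing over $z$ gives
\begin{equation}\label{eq:across}
\eps\le\sum_{J\ne\emptyset}\beta_J\hat R(J)\le\sum_{J\ne\emptyset}\alpha_J|\hat R(J)|.
\end{equation}
Since $x=\frac1s\sum_i\chi_{\{i\}}$,
\[
Z\hat R(J)=\frac1s\sum_{i=1}^s\xi^{|J\triangle\{i\}|}\hat F(J\triangle\{i\})-x_0\,\xi^{|J|}\hat F(J).
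\]
If $1\le|J|\le\sqrt s$, then all but at most $\sqrt s$ of the sets $J\triangle\{i\}$ have size $|J|+1$. So \eqref{eq:F} gives, uniformly in $J$,
\[
|\hat R(J)|=(1+o(1))(\xi\eta)^{|J|}\le(\xi+o(1))\hat F(J).
\]
If $|J|>\sqrt s$, we use $F_1=(1+x)F$ instead. Both $F_1$ and $\hat F_1$ are nonnegative, $\hat F_1(\emptyset)\le2$, $F_1(0)=2F(0)$, and
\[
|\hat R(J)|\le Z^{-1}\xi^{|J|-1}\hat F_1(J)=o(1)\hat F_1(J).
\]
Substitute these bounds in \eqref{eq:across}, and apply \eqref{eq:within} to $F$ and to $F_1$. The result is $\eps\le(\xi+o(1))(\eps+F(0))$. As $\xi<1$, we get $\eps=O(F(0))$, so any positive $c<1/3-H(p')$ will do.
\end{proof}

The second lemma converts this information into a bound on the dimension. It is an averaged form of a theorem of Balla \cite{Balla}, that $\R^k$ holds at most $(2+o(1))k$ unit vectors whose pairwise inner products are at most $o(k^{-2/3})$. After the first step, the proof follows his argument.

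\begin{lemma}\label{lem:rank}
Fix $c\in(0,1/3)$. If $m$ points in $\R^k$ have pairwise distances greater than $1$ and mean squared norm at most $\frac12+m^{-2/3-c}$, then $k\ge(1-o(1))m/2$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Let $\eps=m^{-2/3-c}\ge1/m$, $L=\log m$ and $\alpha=3L\eps$. Move the centroid of the points $p_i$ to the origin, which does not increase their mean squared norm $V$. Then
\[
\norm{p_i}^2+V=\frac1m\sum_j\norm{p_i-p_j}^2\ge1-\frac1m,
\]
so $\norm{p_i}^2\ge\frac12-2\eps$ for all $i$. By Markov's inequality, we can discard at most $m/L$ points so that the others have $\norm{p_i}^2\le\frac12+\alpha$. Their Gram matrix $G$ has $G_{ij}\le\alpha$ for $i\ne j$.

Let $a_{ij}=\max(-G_{ij},0)$, $\gamma_i=\sum_ja_{ij}$ and $\sigma_i=\sum_ja_{ij}^2$. Since $\sum_{ij}G_{ij}\ge0$, we have $\sum_i\gamma_i\le m/2+\alpha m^2\le2\alpha m^2$. Thus all but at most $m/L$ of the indices have $\gamma_i\le2L\alpha m$. For each such index,
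\[
0\le\Big\lVert p_i+2\sum_ja_{ij}p_j\Big\rVert^2\le\tfrac12+\alpha-4\sigma_i+4\big(\tfrac12+\alpha\big)\sigma_i+4\alpha\gamma_i^2 .
\]
Here $\alpha\gamma_i^2=O(L^5\eps^3m^2)=o(1)$, so $\sigma_i\le\frac14+o(1)$. Consequently
\[
\sum_jG_{ij}^2\le(\tfrac12+\alpha)^2+\sigma_i+\alpha^2m\le\tfrac12+o(1).
\]
The principal submatrix $G'$ on these indices has trace $(\frac12-o(1))m$. Therefore
$k\ge\operatorname{rank}G'\ge(\operatorname{tr}G')^2/\norm{G'}_F^2\ge(1-o(1))m/2$.
\end{proof}

\begin{theorem}\label{thm:gap}
For every sufficiently large $r$, there are $n=2^r$ points in Euclidean space whose similarity matrix satisfies
\[
k_a(S)\le1.26\,r\qquad\text{and}\qquad k_s(S)\ge(1-o(1))\,2^r/2 .
\]
\end{theorem}

\begin{proof}
Let $M$ be the largest power of two not exceeding $\sqrt r$. Put $s=r-\log_2M$, $N=2^s$ and $t=\lfloor0.25995s\rfloor$. The objects are the pairs $(a,z)$ with $0\le a<M$ and $z\in\{0,1\}^s$. Call those with $a=0$ \emph{central} and the others \emph{outer}. Two distinct objects $(a,z)$ and $(a',z')$ are similar when exactly one of them is central and $d_h(z,z')\le t$.

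We realize $S$ as in \cite{NYMSS}. The matrix with diagonal entries $1/2$ and off-diagonal entries $S_{ij}/(2n)$ is diagonally dominant. It is therefore the Gram matrix of points $x_i$, and $\norm{x_i-x_j}^2=1-S_{ij}/n$ for $i\ne j$.

For the asymmetric code we use the alphabet $\{0,1\}$. Let $e_0=0$, and let $e_1,\dots,e_{M-1}$ be the unit vectors of length $M-1$. Let $b_a$ consist of $t+1$ copies of the bit $[a=0]$, and let $\bar b_a$ be its complement. Set
\[
u_{(a,z)}=(z,e_a,b_a),\qquad v_{(a,z)}=(z,e_a,\bar b_a).
\]
Between a central and an outer object, the distance is $d_h(z,z')+1$. Between two objects of the same kind, it is $t+1$ if they coincide and larger otherwise. So radius $t+1$ represents $S$, and $k_a(S)\le s+t+M\le1.26r$ for large $r$.

Now take a symmetric code of length $k$. Rescale its codewords in $\R^k$ so that similarity means distance at most $1$, and put the origin at the centroid of the central points. Their mean squared norm is half their mean squared distance, hence at least $(1-1/N)/2$. For each $a\ge1$, Lemma \ref{lem:rigid} applies to the central points together with the points $(a,\cdot)$. It shows that the mean squared norms of these two sets add up to at most $1+N^{-2/3-c}$. The $m=(M-1)N=(1-o(1))2^r$ outer points thus have mean squared norm at most
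\[
\tfrac12+2N^{-2/3-c}\le\tfrac12+m^{-2/3-c/2}.
\]
They are pairwise dissimilar, so Lemma \ref{lem:rank} gives $k\ge(1-o(1))m/2$.
\end{proof}

In terms of the asymmetric length, Theorem \ref{thm:gap} gives $k_s\ge2^{0.793k_a}$. The lower bound never used that the codewords are binary, so it holds for symmetric real-valued embeddings as well.

\section{The Limits of Asymmetry}

It is natural to hope that $1.26r$ can be lowered to $(1+o(1))r$, which is about the number of bits needed to name the points. It cannot. We use two ways of building symmetric codes, one suited to large radii and one to small radii. A \emph{clique} is a set of pairwise similar objects.

\begin{lemma}\label{lem:cliques}
If the objects can be partitioned into $q$ cliques, then $k_s(S)\le12\,q\,k_a(S)$.
\end{lemma}

\begin{proof}
Take an asymmetric code of length $k=k_a(S)$ and radius $t$. Let $Q$ be a power of two with $\max(q,2)\le Q\le2q$. Let $h_1,\dots,h_Q$ be the rows of a Hadamard matrix whose first column is all ones, and let $h'_c$ be $h_c$ without its first entry. For $c\ne c'$ and signs $\sigma,\sigma'$,
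\[
d_h(\sigma h'_c,\sigma'h'_{c'})=Q/2-[\sigma\ne\sigma'].
\]

Fix a coordinate of the asymmetric code. In it, object $i$ has a \emph{state} $(a,b)\in\pmo^2$, formed by the bits of $u_i$ and $v_i$. For two objects with states $(a,b)$ and $(a',b')$, let $\delta_\omega$ indicate that exactly one of them has state $\omega$. Checking cases gives
\[
[a\ne b']+[a'\ne b]=[a\ne b]+[a'\ne b']+\delta_{++}+\delta_{--}-\delta_{+-}-\delta_{-+}.
\]
For an object in clique $c$, let $\sigma_\omega$ be $1$ if its state is $\omega$ and $-1$ otherwise. Replace the coordinate by the following $6Q$ bits:
\begin{itemize}
\item a string of $Q$ ones, with position $c$ negated if $a\ne b$;
\item the bits $\sigma_{++}$ and $\sigma_{--}$, and the strings $\sigma_{+-}h'_c$ and $\sigma_{-+}h'_c$;
\item three copies of $h_c$.
\end{itemize}
Do this for all $k$ coordinates. Objects $i,j$ in different cliques are then at distance exactly $5kQ/2+d_h(u_i,v_j)+d_h(u_j,v_i)$. As $S$ is symmetric, the last two terms are both at most $t$ if $S_{ij}=1$, and both exceed $t$ otherwise. Objects in the same clique are at distance at most $k(2Q+1)\le5kQ/2$. So radius $5kQ/2+2t$ represents $S$.
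\end{proof}

The next lemma is a binary version of a bound of Frankl and Maehara \cite{FM}; see also \cite{BD}. It shows in particular that $k_s$ is always finite.

\begin{lemma}\label{lem:degree}
If every object is similar to at most $\Delta$ objects, then $k_s(S)=O(\Delta^2\log n)$.
\end{lemma}

\begin{proof}
Split the similar pairs of distinct objects greedily into $2\Delta$ matchings, some possibly empty. To draw one bit of the code, choose a matching uniformly, and give an independent uniform sign to each of its pairs and to each unmatched object. The expected product of the bits of two distinct objects is $1/(2\Delta)$ if they are similar and $0$ otherwise. By Hoeffding's inequality and a union bound, $k=O(\Delta^2\log n)$ independent bits with threshold $k/(4\Delta)$ represent $S$ with positive probability.
\end{proof}

To find few cliques we use a random center, adapting an argument of Alon, Jin and Sudakov \cite[Section 3]{AJS}.

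\begin{theorem}\label{thm:limit}
Every similarity matrix satisfies $k_s(S)=O\big(2^{0.906\,k_a(S)}\big)$, with an absolute implied constant.
\end{theorem}

\begin{proof}
Take an asymmetric code of length $k=k_a(S)$ and radius $t$. We may assume that the $v_i$ are distinct and $n\le2^k$.

If $t\le0.095k$, every object is similar to at most $2^{H(0.095)k}$ objects. Since $2H(0.095)<0.9059$, Lemma \ref{lem:degree} gives the claim.

Suppose $t>0.095k$. For $y\in\pmo^k$ let
\[
C_y=\{i:\ d_h(u_i,y)+d_h(v_i,y)\le t\}.
\]
If $i,j\in C_y$, the triangle inequality gives $d_h(u_i,v_j)+d_h(u_j,v_i)\le2t$. Hence $C_y$ is a clique.

Fix $i$, and let $e=d_h(u_i,v_i)$, which is at most $t$ because $S_{ii}=1$. Then $i\in C_y$ exactly when $y$ differs from $u_i$ in at most $(t-e)/2$ of the $k-e$ coordinates where $u_i$ and $v_i$ agree. A uniform $y$ matches $u_i$ on a given $k-t$ of these with probability $2^{t-k}$. Independently, it matches at least half of the other $t-e$ with probability at least $1/2$. Thus $\Pr(i\in C_y)\ge2^{t-k-1}$.

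Choose $q=k2^{k-t+1}$ independent centers. Their cliques miss some object with probability at most $2^ke^{-k}<1$. Lemma \ref{lem:cliques} now gives $k_s(S)=O(k^22^{0.905k})$.
\end{proof}

Any matrix with $k_s=\Omega(2^r)$ must therefore have $k_a\ge r/0.906-O(1)$, whatever its size. The best constant in Theorem \ref{thm:gap} lies between $1.103$ and $1.26$.

\section{The Power of Asymmetry in Low Dimension}

In the examples so far, symmetric codes are long because the points themselves need many dimensions. We now give an exponential gap for points that lie in $\log_2n$ dimensions.

We need the fact that the graph of pairs at one fixed even distance in the cube, studied by Frankl and R\"odl \cite{FR}, has only very small negative eigenvalues. The proof uses standard properties of Krawtchouk polynomials \cite{MS}. For functions on $\pmo^r$, inner products and norms are taken with respect to the uniform probability measure.

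\begin{lemma}\label{lem:eig}
Let $t=2\lfloor r/14\rfloor$, and let $(Tg)(z)$ be the average of $g$ over the points at hamming distance exactly $t$ from $z$. For large $r$, every $g:\pmo^r\to\R$ satisfies $\inner{g,Tg}\ge-\lambda\norm g^2$, where $\lambda=2^{-0.1005r}$.
\end{lemma}

\begin{proof}
The eigenvalue of $T$ on the $\binom rj$ characters of degree $j$ is $\lambda_j=p_t(r-2j)/(t!\binom rt)$, where
\[
p_0=1,\qquad p_1(y)=y,\qquad p_{i+1}(y)=y\,p_i(y)-i(r-i+1)\,p_{i-1}(y).
\]
Suppose $y\ge2\sqrt{t(r-t)}$. For $1\le i<t$ we have $i(r-i+1)\le t(r-t)\le y^2/4$, so induction gives $p_{i+1}(y)\ge\frac y2p_i(y)>0$. Also $p_t$ is an even polynomial, since $t$ is even. Hence $\lambda_j<0$ implies $|r-2j|<2\sqrt{t(r-t)}<0.7r$.

For such $j$, the identity $\sum_j\binom rj\lambda_j^2=\operatorname{tr}T^2=2^r/\binom rt$ gives
\[
\lambda_j^2\le2^{(1-H(1/7)-H(0.15)+o(1))r}.
\]
Finally, $H(1/7)+H(0.15)>1.2015$.
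\end{proof}

The idea is to threshold the cube at distance $t$, and to break ties in favor of pairs that lie on \emph{opposite} sides of a hyperplane. An asymmetric code does this with one extra bit. To rule out short symmetric codes we test them on points very close to the hyperplane, a device familiar from lower bounds for threshold circuits \cite{GHR}.

\begin{theorem}\label{thm:lowdim}
For every sufficiently large $r$, there are $n=2^r$ points in $\R^r$ whose similarity matrix satisfies
\[
k_a(S)\le r+1\qquad\text{and}\qquad k_s(S)\ge2^{r/15}.
\]
\end{theorem}

\begin{proof}
Let $t$, $T$ and $\lambda$ be as in Lemma \ref{lem:eig}. Call $w\in\R^r$ \emph{generic} if $\ell_z=\inner{w,z}$ is nonzero for all $z\in\pmo^r$. For generic $w$, put $\sigma_z=\sign\ell_z$ and define
\[
S^w_{zz'}=\begin{cases}
1&\text{if }d_h(z,z')<t,\\
-\sigma_z\sigma_{z'}&\text{if }d_h(z,z')=t,\\
-1&\text{if }d_h(z,z')>t.
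\end{cases}
\]
To realize $S^w$ in $\R^r$, take a small $\delta>0$ and set
\[
x_z=\frac1{2\sqrt t}\Big(z-\delta\,\ell_z\,w+\delta\,\frac{\ell_z^2}{2t}\,z\Big).
\]
If $d_h(z,z')=D$, then $\inner{z-z',z}=-\inner{z-z',z'}=2D$, and so
\[
4t\norm{x_z-x_{z'}}^2=4D-2\delta(\ell_z-\ell_{z'})^2+\frac{2\delta D}{t}(\ell_z^2+\ell_{z'}^2)+O(\delta^2).
\]
When $D=t$, this equals $4t+4\delta\ell_z\ell_{z'}+O(\delta^2)$. When $D\ne t$, the term $4D$ decides the comparison with $4t$. So for all sufficiently small $\delta$, the points $x_z$ are distinct and have similarity matrix $S^w$.

For the asymmetric code, take $u_z=(z,\sigma_z)$ and $v_z=(z,-\sigma_z)$. Then $d_h(u_z,v_{z'})=d_h(z,z')+[\sigma_z=\sigma_{z'}]$, so radius $t$ represents $S^w$ and $k_a(S^w)\le r+1$.

It remains to bound from below the maximum $K$ of $k_s(S^w)$ over generic $w$. Let $\eps=\lambda^{1/3}$ and $g(z)=\sigma_z\,[\,|\ell_z|\le\eps\,]$. Write $\E_t$ for the average over ordered pairs $z,z'$ at distance $t$. On these pairs, $-g(z)g(z')=|g(z)g(z')|\,S^w_{zz'}$.

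Let $f=(f_1,\dots,f_k)$ be a symmetric code for $S^w$ with $k\le K$. Take its threshold to satisfy $|\theta|\le k$ and $S^w_{zz'}(\inner{f(z),f(z')}-\theta)\ge1$. Applying Lemma \ref{lem:eig} to each $gf_i$ and then to $g$, we get
\begin{align}
\E_t|g(z)g(z')|&\le-\E_t\,g(z)g(z')\big(\inner{f(z),f(z')}-\theta\big)\notag\\
&=-\sum_{i=1}^k\inner{gf_i,T(gf_i)}+\theta\inner{g,Tg}\notag\\
&\le K\big(\lambda\norm g^2+|\inner{g,Tg}|\big)\notag\\
&\le K\big(3\lambda\norm g^2+\inner{g,Tg}\big).\label{eq:slab}
\end{align}

The two ends of \eqref{eq:slab} do not involve the code, so we may average them over $w\sim\mathcal N(0,I/r)$, which is almost surely generic. For a pair at distance $t$, the variables $\ell_z,\ell_{z'}$ are standard Gaussians with correlation $1-2t/r=5/7+o(1)$. Their joint density $\varphi$ is at least an absolute constant $c_0>0$ on $[-1,1]^2$. It also satisfies $\varphi(a,b)-\varphi(a,-b)=O(ab)$ on $[0,1]^2$. Hence $\E_w\norm g^2\le\eps$ and $\E_w|g(z)g(z')|\ge c_0\eps^2$, while
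\[
\E_w\inner{g,Tg}=2\int_0^\eps\!\!\int_0^\eps\big(\varphi(a,b)-\varphi(a,-b)\big)\,da\,db=O(\eps^4).
\]
Thus $c_0\eps^2\le K(3\lambda\eps+O(\eps^4))=O(K\eps^4)$. We conclude that $K=\Omega(\lambda^{-2/3})=\Omega(2^{0.067r})$, which exceeds $2^{r/15}$ for large $r$.
\end{proof}

The dimension in Theorem \ref{thm:lowdim} is optimal up to a constant factor, as the next theorem shows. In particular, in any fixed dimension asymmetry saves at most a constant factor, however many points there are.

\begin{theorem}\label{thm:dimlimit}
The similarity matrix of any finite set of points in $\R^d$ satisfies $k_s(S)\le2^{O(d)}\,k_a(S)$. Consequently, the supremum of $k_s(S)/k_a(S)$ over such sets is $2^{\Theta(d)}$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Take an asymmetric code of length $k=k_a(S)$ with threshold $|\theta|\le k$, and assume $n\le2^k$. Choose a maximal subset of the points with pairwise distances greater than $1/2$, and assign each point to one of these centers within distance $1/2$. The resulting \emph{cells} are cliques. Call two distinct cells \emph{neighbors} if their centers are within distance $2$. Similar points lie in the same cell or in neighboring cells.

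By comparing volumes, a ball of radius $4$ contains at most $q=17^d$ centers. We can therefore color the cells with $1,\dots,q$ so that cells whose centers are within distance $4$ get different colors. Neighbors then have different colors, and each cell has at most one neighbor of each color.

A \emph{label} is a set consisting of one cell or of two neighboring cells. There are at most $n^2\le4^k$ labels. By a random choice and Hoeffding's inequality, for some $m$ with $4q^2k\le m=O(q^4k)$ there are words $y_L\in\pmo^m$ such that $\inner{y_L,y_{L'}}\le m/(4q^2)$ for all distinct labels $L,L'$. Let $h_0,\dots,h_q$ be distinct rows of a Hadamard matrix of order $Q\le2(q+1)$.

The symmetric code has one block for each pair of colors $a<b$. If point $i$ lies in a cell $C$ of color $c$, its block is
\[
\begin{cases}
h_0\otimes(u_i,y_L)&\text{if }c=a,\\
h_0\otimes(v_i,y_L)&\text{if }c=b,\\
h_c\otimes(u_i,y_{\{C\}})&\text{otherwise.}
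\end{cases}
\]
Here $L=\{C,C'\}$ if $C$ has a neighbor $C'$ with the other color of the pair, and $L=\{C\}$ if it does not. Let $QY_{ij}$ be the inner product of the new codewords of $i$ and $j$. There are three cases.
\begin{itemize}
\item The points lie in the same cell. Their labels agree in every block, so $Y_{ij}\ge\binom q2(m-k)>m+k$.
\item They lie in neighboring cells, where $i$ has color $a$ and $j$ has color $b>a$. In every block other than $(a,b)$ they use different Hadamard rows. In block $(a,b)$ their labels agree. So $Y_{ij}=m+\inner{u_i,v_j}$.
\item They lie in distinct cells that are not neighbors. Their labels differ in every block, so $Y_{ij}\le\binom q2\big(k+m/(4q^2)\big)\le m/4<m-k$.
\end{itemize}
The threshold $Q(m+\theta)$ therefore represents $S$. The length of the code is $\binom q2Q(k+m)=O(q^7k)=2^{O(d)}k$. In the other direction, Theorem \ref{thm:lowdim} with $r=d$ gives a ratio of at least $2^{d/15}/(d+1)$.
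\end{proof}

\section{Summary}

A similarity with a $k$-bit asymmetric hash may need $2^{0.793k}$ symmetric bits, and never needs more than $O(2^{0.906k})$. An exponential gap already occurs when the dimension and the asymmetric length are both essentially $\log_2n$. For data in $\R^d$, the largest factor that asymmetry can save is $2^{\Theta(d)}$.

We have not determined the exact constant in either exponent. Linear programming bounds stronger than those of \cite{MRRW} are now known \cite{Salmon}. They might lower the constant $1.26$, provided their certificates have the extra positivity used in Lemma \ref{lem:rigid}. Like the theorem of \cite{NYMSS}, our results concern exact representation, and Theorem \ref{thm:lowdim} relies on pairs whose distances are extremely close to the threshold. We leave open how large the gap can be when a small fraction of errors is allowed.

\begin{thebibliography}{99}
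\bibitem{AJS} N.~Alon, Z.~Jin and B.~Sudakov. The Helly number of Hamming balls and related problems. arXiv:2405.10275, 2024.
\bibitem{Balla} I.~Balla. Small codes. arXiv:2305.19047, 2023.
\bibitem{BD} R.~Bhattacharjee and S.~Dasgupta. What relations are reliably embeddable in Euclidean space? \emph{ALT}, 2020. arXiv:1903.05347.
\bibitem{FM} P.~Frankl and H.~Maehara. The Johnson--Lindenstrauss lemma and the sphericity of some graphs. \emph{J.\ Combin.\ Theory Ser.\ B}, 44, 1988.
\bibitem{FR} P.~Frankl and V.~R\"odl. Forbidden intersections. \emph{Trans.\ Amer.\ Math.\ Soc.}, 300, 1987.
\bibitem{GHR} M.~Goldmann, J.~H{\aa}stad and A.~Razborov. Majority gates vs.\ general weighted threshold gates. \emph{Computational Complexity}, 2, 1992.
\bibitem{MS} F.~J.~MacWilliams and N.~J.~A.~Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{Maehara} H.~Maehara. Space graphs and sphericity. \emph{Discrete Appl.\ Math.}, 7, 1984.
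\bibitem{MRRW} R.~McEliece, E.~Rodemich, H.~Rumsey and L.~Welch. New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities. \emph{IEEE Trans.\ Inform.\ Theory}, 23, 1977.
\bibitem{NS} M.~Navon and A.~Samorodnitsky. Linear programming bounds for codes via a covering argument. \emph{Discrete Comput.\ Geom.}, 41, 2009.
\bibitem{NMS} B.~Neyshabur, Y.~Makarychev and N.~Srebro. Clustering, Hamming embedding, generalized LSH and the max norm. arXiv:1405.3167, 2014.
\bibitem{NYMSS} B.~Neyshabur, P.~Yadollahpour, Y.~Makarychev, R.~Salakhutdinov and N.~Srebro. The power of asymmetry in binary hashing. \emph{NIPS}, 2013. arXiv:1311.7662.
\bibitem{Salmon} A.~Salmon. The rate of the Delsarte bound for binary codes and spheres. arXiv:2610.21263, 2026.
\end{thebibliography}
\end{document}
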